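# A Short Proof of Distributed Stabilization for Interdependent Markov Jump Linear Systems with Invertible Observation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Chen and Zhu gave matrix inequalities for the centralized and distributed stabilization of two Markov jump linear systems (MJLSs) whose modes are observed with error and jump at rates set by each other's state. We derive both criteria from one scalar differential inequality, without stopping times, the Markov property or Dynkin's formula. As in the original proof, the transition and observation laws are conditional on the current states and modes. The system matrices may be constant, or time-varying with a uniform margin in the inequalities. The proof covers all invertible observation matrices, and singular ones whenever a linear equation for the gains is solvable. The original statements also allow arbitrary singular observation matrices, and we show by counterexample that they are false in that generality.

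## I. Introduction

A plant that switches at random among finitely many linear models is commonly described as an MJLS. When the switching rates are constant and the mode is measured, stability is characterized by coupled Lyapunov inequalities [4], [5], and a standard change of variables turns them into linear matrix inequalities (LMIs) for the feedback gains [6].

Both premises have been relaxed. Chitraganti, Aberkane and Aubrun [2] let the rates depend on the cell of a partition that contains the state. Controllers driven by an imperfect signal of the mode are studied in [7], [8], among others. Peng, Chen and Zhu [1] combine the two features in a pair of interdependent systems, where the state of each selects the rates of the other. Their Theorem 1 gives a centralized stabilizing controller, and their Theorem 2 gives a distributed one.

The proof in [1] is the only one we know, and it follows the same route as [2]. It treats state and mode as a joint Markov process, computes a generator, cuts the trajectory at successive stopping times, and sums a quoted form of Dynkin's formula [3] over the pieces. A second Lyapunov calculation on the product system handles the distributed case.

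We instead differentiate the *expected* Lyapunov function. At a fixed time, the cell containing the state only determines which of finitely many inequalities applies. The times at which the cell changes therefore never enter. Differentiating second moments is classical for constant rates [5], and the Lyapunov function and gains are those of [1], [2]. Our contributions are as follows.

1. We give a self-contained proof of both criteria, under the conditional laws of Section II and for invertible observation matrices. More generally, it applies whenever the gain equation (8) is solvable. It consists of one product rule and one substitution.
2. We treat the cell index as an arbitrary finite-valued process. The distributed criterion is then just the centralized one applied twice.
3. We show that the remaining case of [1] is false. For every singular observation matrix, there is a system that satisfies the inequalities and that no choice of gains stabilizes.

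Section II fixes the model. Sections III and IV prove the centralized and distributed criteria, with the product rule proved in the Appendix. Section V contains the counterexamples, and Section VI concludes.

## II. The Interdependent Systems and Their Common Form

For $t\ge t_0$, consider
$$
\dot x_k=A_{k,\theta_k}x_k+B_{k,\theta_k}u_k+D_{k,\theta_k}w_k,\qquad k=1,2, \tag{1}
$$
where the mode $\theta_k(t)$ lies in a finite set $\mathcal S_k$. The matrices are constant; Remark 2 treats time dependence.

Each state space is partitioned into finitely many Borel cells. Let $m_k(t)$ index the cell containing $x_k(t)$, and put $m=(m_1,m_2)$. The mode $\theta_1$ has rate matrix $\lambda^{m_2}$, and $\theta_2$ has rate matrix $\mu^{m_1}$. Controller $k$ receives a signal $\hat\theta_k\in\mathcal S_k$ in place of $\theta_k$. The law of this signal is given by a stochastic matrix $\alpha^{k,m_k}$, whose rows are indexed by the true mode.

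Stacking the two states gives the *integrated system*, with mode $(\theta_1,\theta_2)$. System 1, System 2 and the integrated system all have the form
$$
\dot x=A_\theta x+B_\theta u+D_\theta w. \tag{2}
$$
Here $\theta(t)$ and $\hat\theta(t)$ lie in a finite set $\mathcal S$. A process $m(t)$ with values in a finite set $\mathcal M$ selects a rate matrix $\gamma^m$ and an observation matrix $\alpha^m$. We do not require $m$ to be a function of $x$.

The initial state and the disturbance are deterministic, and $\int_{t_0}^\infty|w|^2dt<\infty$. All processes are jointly measurable, $\theta$ is right-continuous, and the paths of $x$ are locally absolutely continuous and satisfy (2) almost everywhere. As in [1], a closed-loop process is taken as given. Our estimates hold for every such process.

Let $\mathcal G_t$ be any $\sigma$-field for which $x(t)$, $\theta(t)$ and $m(t)$ are measurable. For (1), one can take the $\sigma$-field generated by the current states and modes of both systems.

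**Assumption 1 (transitions).** There is a constant $\rho$ such that $\Pr[\theta(t+h)\ne\theta(t)]\le\rho h$ for all $t\ge t_0$ and $h>0$. For almost every $t$ and every $j\in\mathcal S$,
$$
\Pr[\theta(t+h)=j\mid\mathcal G_t]=\mathbf 1_{\{\theta(t)=j\}}+h\,\gamma^{m(t)}_{\theta(t)j}+o(h) \tag{3}
$$
as $h\downarrow0$, with the remainder measured in $L^1$.

**Assumption 2 (observations).** For almost every $t$ and every $l\in\mathcal S$,
$$
\Pr[\hat\theta(t)=l\mid\mathcal G_t]=\alpha^{m(t)}_{\theta(t)l}.
$$

Both parts of Assumption 1 follow if (3) holds with a remainder independent of time and state, as it is written in [1]. The model in [1] displays its laws conditionally on the mode and the cell, but its generator calculation [1, Lemma 2] uses them conditionally on the mode and the *state*. We assume what that calculation uses. Example 2 shows that the criteria fail under the weaker reading.

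## III. Stability and Control of the Integrated System

**Definition 1.** The closed loop is *stochastically stable* if $\mathbb E\int_{t_0}^\infty|x|^2dt<\infty$ for every initial state and mode.

The controller is
$$
u(t)=G^{m(t)}_{\hat\theta(t)}\,x(t). \tag{4}
$$
From now on we omit the argument $t$ where possible. We use only two properties of (4), the second of which follows from Assumption 2:
$$
|u|\le C|x|,\qquad \mathbb E[u\mid\mathcal G_t]=\sum_l\alpha^m_{\theta l}G^m_l\,x\quad\text{for a.e. }t, \tag{5}
$$
where $C$ is a constant. The averaged input $u=\sum_l\alpha^m_{\theta l}G^m_lx$ also satisfies (5). It idealizes an observation that is refreshed infinitely fast, and it gives the loop whose generator is computed in [1]. Our stability results apply to both inputs.

**Lemma 1 (product rule).** *Suppose that Assumption 1 holds and $|u|\le C|x|$. For symmetric matrices $P_j$, the function $v(t)=\mathbb E[x^{\rm T}P_\theta x]$ is locally absolutely continuous, and for almost every $t$,*
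$$
\dot v=\mathbb E\Big[2x^{\rm T}P_\theta\dot x+\sum_j\gamma^m_{\theta j}\,x^{\rm T}P_jx\Big]. \tag{6}
$$

*Proof.* See the Appendix. ∎

**Theorem 1.** *Let (2) satisfy Assumptions 1 and 2. Suppose that matrices $X_i>0$, $Y_i^m$ and $G_l^m$ satisfy, for all $i\in\mathcal S$ and $m\in\mathcal M$,*
$$
L_i^m:=A_iX_i+B_iY_i^m+(A_iX_i+B_iY_i^m)^{\rm T}+X_i\Big(\sum_j\gamma^m_{ij}X_j^{-1}\Big)X_i<0 \tag{7}
$$
*and*
$$
\sum_l\alpha^m_{il}G^m_l=Y_i^mX_i^{-1}. \tag{8}
$$
*Then the controller (4) makes (2) stochastically stable. If $w=0$, then $\mathbb E|x(t)|^2$ decays exponentially.*

*Let $\beta^m$ be the inverse of $\alpha^m$, or its pseudo-inverse if $\alpha^m$ is singular. The gains*
$$
G^m_l=\sum_i\beta^m_{li}Y_i^mX_i^{-1} \tag{9}
$$
*satisfy (8) whenever (8) is solvable. In particular, they do so whenever every $\alpha^m$ is invertible.*

*Proof.* Put $P_i=X_i^{-1}$ and $z=P_\theta x$, so that $x=X_\theta z$ and $v=\mathbb E[z^{\rm T}X_\theta z]$. By (5) and (8), $\mathbb E[u\mid\mathcal G_t]=Y^m_\theta z$. Since $z$ and $\theta$ are $\mathcal G_t$-measurable, substituting (2) into (6) gives
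$$
\dot v=\mathbb E\big[z^{\rm T}L^m_\theta z+2z^{\rm T}D_\theta w\big]. \tag{10}
$$
There are finitely many pairs $(i,m)$, so some $\varepsilon>0$ satisfies $L_i^m\le-2\varepsilon X_i$ for all of them. Completing the square gives $2z^{\rm T}D_iw\le\varepsilon z^{\rm T}X_iz+c|w|^2$, where $c=\varepsilon^{-1}\max_i\|D_i^{\rm T}P_iD_i\|$. Hence
$$
\dot v\le-\varepsilon v+c|w|^2\quad\text{a.e.} \tag{11}
$$
Integrating and using $v\ge0$, we obtain
$$
\varepsilon\int_{t_0}^\infty v\,dt\le v(t_0)+c\int_{t_0}^\infty|w|^2dt<\infty .
$$
If $w=0$, then (11) also gives $v(t)\le e^{-\varepsilon(t-t_0)}v(t_0)$. Both stability claims follow from $\mathbb E|x|^2\le v\max_i\|X_i\|$.

Finally, if $G$ solves (8), then (9) equals $\beta^m\alpha^mG$, with the matrices acting on the mode index. This also solves (8), because $\alpha^m\beta^m\alpha^m=\alpha^m$. ∎

**Remark 1 (the inequalities of [1]).** The hypothesis of [1, Theorem 1] is
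$$
L_i^m+\kappa_i^{-1}D_i^{\rm T}D_i<0\quad\text{for some }\kappa_i>0. \tag{12}
$$
The added term is positive semidefinite, so (12) implies (7). The same is true with $D_iD_i^{\rm T}$, which is the term that the proof in [1] uses. Theorem 1, applied to the integrated system, therefore gives the centralized criterion with the same gains (9). Neither $\kappa_i$ nor the positivity of $Y_i^m$ required in [1] is needed.

For the LMI form, let $\Lambda$ be the block row $[\sqrt{\gamma^m_{ij}}\,X_i]_{j\ne i}$, let $\mathcal X=\operatorname{diag}(X_j)_{j\ne i}$, and let $\mathcal E$ be the left side of (12) without its terms $j\neq i$. Then (12) reads $\mathcal E+\Lambda\mathcal X^{-1}\Lambda^{\rm T}<0$. Since $\mathcal X>0$, the Schur complement [6] shows that this is equivalent to
$$
\begin{bmatrix}\mathcal E&\Lambda\\ \Lambda^{\rm T}&-\mathcal X\end{bmatrix}<0 .
$$

**Remark 2 (time-varying matrices).** The model in [1] lets $A_i,B_i,D_i$ depend continuously on $t$. Lemma 1 and (10) are unaffected, because the matrices are bounded on compact intervals. Suppose that the inequality holds with a uniform margin:
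$$
L_i^m(t)+\kappa_i^{-1}D_i(t)D_i(t)^{\rm T}\le-\varepsilon X_i\quad\text{for all }t.
$$
Then $2z^{\rm T}D_iw\le\kappa_i^{-1}|D_i^{\rm T}z|^2+\kappa_i|w|^2$ gives (11) with $c=\max_i\kappa_i$, and the conclusions are unchanged. A uniform margin is implicit in the eigenvalue bound of [1]. It cannot be omitted, as $\dot x=-e^{-t}x$ shows.

Taking $\alpha^m=I$ gives the full-information criterion of [1] and [2].

**Proposition 1.** *If the mode is observed, and Assumption 1 and (7) hold, then $u=Y^m_\theta X_\theta^{-1}x$ makes (2) stochastically stable.*

## IV. Distributed Stabilization

For $m=(m_1,m_2)$, put
$$
\gamma^{1,m}=\lambda^{m_2},\qquad\gamma^{2,m}=\mu^{m_1},\qquad\alpha^{k,m}=\alpha^{k,m_k}.
$$
Let $\beta^{k,m}$ be the inverse or pseudo-inverse of $\alpha^{k,m}$. Let $L^m_{k,i}$ denote the matrix in (7) formed from $A_{k,i}$, $B_{k,i}$, $\gamma^{k,m}$, $X_{k,i}$ and $Y^m_{k,i}$.

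**Theorem 2.** *For $k=1,2$, let System $k$ satisfy Assumptions 1 and 2 with $\gamma^{k,m}$ and $\alpha^{k,m}$. Suppose that $X_{k,i}>0$ and $Y^m_{k,i}$ satisfy $L^m_{k,i}<0$ for all $i$ and $m$. Suppose also that every $\alpha^{k,m}$ is invertible or, more generally, that (8) is solvable for each system. Then the controllers*
$$
u_k=G^m_{k,\hat\theta_k}x_k,\qquad G^m_{k,l}=\sum_{i\in\mathcal S_k}\beta^{k,m}_{li}\,Y^m_{k,i}X_{k,i}^{-1},
$$
*make the integrated system stochastically stable.*

*Proof.* System $k$ is an instance of (2) with index process $m=(m_1,m_2)$. Theorem 1 gives $\mathbb E\int_{t_0}^\infty|x_k|^2dt<\infty$ for $k=1,2$. Add the two bounds. ∎

By Remark 1, the inequalities of [1, Theorem 2], in either of their two forms, imply $L^m_{k,i}<0$. Remark 2 also applies to each system. The proof needs no joint transition law for the two modes and no independence between the two observations.

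## V. Numerical Examples

The proof in [1] uses (8) without checking it when the observation matrix is singular. The first example shows that this gap cannot be closed.

**Example 1 (a singular observation matrix).** Take a scalar system with one cell, two modes, any rate matrix, $D_i=0$, and
$$
(A_1,A_2)=(-2,4),\quad (B_1,B_2)=(1,-1),\quad X_1=X_2=1,\quad (Y_1,Y_2)=(1,5).
$$
The rows of a rate matrix sum to zero, so $L_1=L_2=-2$ and (12) holds.

Let $\hat\theta$ be a fair coin independent of the mode. All entries of $\alpha$ then equal $1/2$, so $\beta=\alpha$ and (9) gives $G_1=G_2=3$. The closed loop is $\dot x=x$ in both modes. Assumptions 1 and 2 hold, but the loop is unstable. Pairing it with the one-mode system $\dot x_2=-x_2$ contradicts both theorems of [1] as printed.

The failure is not specific to this matrix or to the gains (9).

**Proposition 2.** *For every singular stochastic matrix $\alpha$, there is a scalar system with one cell that satisfies (12) with $X_i,Y_i>0$, but is not stochastically stable under any input (4) satisfying Assumption 2, nor under any averaged input.*

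*Proof.* Choose $\zeta$ with $\zeta^{\rm T}\alpha=0$ and $\sum_i|\zeta_i|=1$. The rows of $\alpha$ sum to one, so $\sum_i\zeta_i=0$. Put $\pi_i=|\zeta_i|$, and choose $B_i\in\{1,-1\}$ with $\pi_iB_i=\zeta_i$. Set
$$
A_i=1-3B_i,\qquad Y_i=3-2B_i,\qquad X_i=1,\qquad D_i=0 .
$$
Then $Y_i>0$ and $L_i=2(A_i+B_iY_i)=-2$.

Let $\theta$ be the Markov chain with rates $\gamma_{ij}=\pi_j-\delta_{ij}$, started from its stationary law $\pi$, and let $x(t_0)=1$. For any gains $G=(G_l)$, (5) gives
$$
\frac{d}{dt}\mathbb E\log x=\sum_i\pi_i\Big(A_i+B_i\sum_l\alpha_{il}G_l\Big)=1-3\sum_i\zeta_i+\zeta^{\rm T}\alpha G=1 .
$$
By Jensen's inequality, $\mathbb E\,x(t)^2\ge e^{2(t-t_0)}$. Hence Definition 1 fails for at least one initial mode. ∎

Thus the criteria hold for all systems with a given observation matrix exactly when that matrix is invertible.

**Example 2 (conditioning only on the cell).** Keep $A,B,D,X,Y$ from Example 1, set all rates to zero, and take
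$$
\alpha=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix}.
$$
Then (9) gives $(G_1,G_2)=(-1,7)$. Draw $\hat\theta$ once, at time $t_0$, and hold it. At every time, its law given the mode and the single cell is $\alpha$. With probability $1/4$ the observation is wrong, and then $\dot x=5x$ forever.

Assumption 2 fails here because the state reveals the observation. Some such assumption is therefore needed even when $\alpha$ is invertible, and our theorems make no general claim about held observations.

## VI. Conclusion

Under Assumptions 1 and 2, both stabilization criteria of [1] follow from the identity (10), provided that the gain equation (8) is solvable. This is automatic for invertible observation matrices, while for each singular one the unrestricted claim is false. A natural next question is how often a held observation must be refreshed for the gains (9) to stabilize the system.

## Appendix: Proof of Lemma 1

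Work on a bounded interval $[t_0,T]$, and let $C$ denote deterministic constants. Since $|\dot x|\le C(|x|+|w|)$, Gronwall's inequality gives $|x|\le C$. Write $x,\theta$ for the values at time $t$ and $x^+,\theta^+$ for those at time $t+h$. Then
$$
|x^+-x|\le C\int_t^{t+h}(1+|w|)\,ds, \tag{13}
$$
and
$$
v(t+h)-v(t)=\mathbb E\big[x^{\rm T}(P_{\theta^+}-P_\theta)x\big]+\mathbb E\big[(x^++x)^{\rm T}P_{\theta^+}(x^+-x)\big]. \tag{14}
$$
By Assumption 1 and (13), both terms are at most $C\int_t^{t+h}(1+|w|)\,ds$ in absolute value. Hence $v$ is absolutely continuous.

Fix a Lebesgue point $t$ of $|w|$ at which (3) holds, and at which $\dot x(t)$ exists and satisfies (2) almost surely. Almost every $t$ qualifies, the last condition by Fubini's theorem. Divide (14) by $h$ and let $h\downarrow0$.

In the first term, condition on $\mathcal G_t$. Since $x$ is bounded, (3) gives the limit $\mathbb E\sum_j\gamma^m_{\theta j}x^{\rm T}P_jx$.

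In the second term, $(x^+-x)/h$ stays bounded by (13) and tends to $\dot x$ almost surely. Also $x^+\to x$, and $\theta^+\to\theta$ by right-continuity. Bounded convergence gives the limit $2\,\mathbb E[x^{\rm T}P_\theta\dot x]$. Adding the two limits proves (6). ∎
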